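\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amsthm,amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Red}{\operatorname{Red}}
\newcommand{\Un}{\operatorname{Un}}
\newcommand{\dn}{{\downarrow}}

\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Relation-Based Partial Information Decomposition\\
for Group-Valued Targets: Construction and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial Information Decomposition (PID) splits mutual information into atoms labeled by the source groups that can recover them.
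Lyu, Clark and Raviv showed that such atoms need not determine the total, and asked for a computable, operational decomposition that also records relations among atoms.
We construct one for any number of finite sources and every joint distribution whose target lies in a finite abelian group, for example a vector of bits.
It is given by a finite formula and has nonnegative atoms.
It satisfies the identity property, is additive and continuous, and is invariant under affine re-encodings of the target.
A coding theorem shows that it describes what each source group learns about a random linear encoding of the target.
For three sources, two numbers added to the eighteen atoms recover every mutual information with the target.
We then show that the dependence on the group structure cannot be removed, provided sets of atoms are measured by a monotone submodular function and unique information is a conditional size.
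With three sources, invariance under all relabelings of the target already contradicts independent identity for a uniform bit and a uniform trit.
For targets in $\FF_p^d$, with $p$ prime and $d\ge2$, independent identity does not allow a single permutation to be added to the affine ones.
\end{abstract}

\section{Introduction}
Several sources can inform a target redundantly, individually, or only in combination.
Partial Information Decomposition (PID)~\cite{wb} seeks to quantify these modes.
It splits the mutual information between sources $\bS=\{S_1,\dots,S_n\}$ and a target $T$ into atoms, one for each antichain of source groups.
For two sources there are nonnegative decompositions with the identity property~\cite{harder,broja}; see~\cite{survey} for a survey of measures and axioms.

For three sources, nonnegativity and identity are incompatible on the antichain lattice if the target may be re-encoded~\cite{rauh14,matthias}.
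Proposed responses include giving up inclusion--exclusion~\cite{kolchinsky}, letting the decomposition depend on the composition of the target~\cite{chicharro}, and using non-distributive diagrams~\cite{sf}.
The last work leaves open both the sizes of the atoms and the existence of a solution for general $n$.

Lyu, Clark and Raviv~\cite{lcr,lcr25} traced the difficulty to dependence among the atoms themselves.
They gave two systems that have the same three one-bit atoms but carry three and two bits in total.
They repaired the summation rule for the special target $T=(S_1,S_2,S_3)$, and proposed that a general theory should supplement the atoms with relations while remaining operational and computable.
This leaves the question addressed here:
\emph{does a relation-based decomposition exist for arbitrary distributions, and how much of the conflict does it remove?}

We answer both parts for targets in a finite abelian group.
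First, we introduce \emph{Coset Information Decomposition} (CID), defined by a finite formula for every $n$ and every joint distribution.
It is nonnegative, additive, continuous, consistent across subsystems and affine invariant, and it has the identity property (Theorem~\ref{thm:main}).
No nonnegative decomposition on the lattice alone has all these properties.
Second, we show that after random linear encoding, every such system is asymptotically a sequence of linear all-or-nothing systems like the two examples of~\cite{lcr}, and CID is their average (Theorem~\ref{thm:coding}).
Third, for three sources we obtain a summation rule with two correction terms (Theorem~\ref{thm:three}).
Finally, within the class of all submodular relations (Definition~\ref{def:rel}), we prove that independent identity is incompatible with full relabeling invariance on every nontrivial product alphabet except $2\times2$ (Theorem~\ref{thm:limit}).
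On $\FF_p^d$ with $d\ge2$, the invariance group of CID cannot be enlarged (Corollary~\ref{cor:max}).

Several tools are borrowed.
The parametric minimization behind CID is that of principal partitions~\cite{fujishige}, and we compare minimizers by the method of Topkis~\cite{topkis}.
Encoding all components with one linear map goes back to K\"orner and Marton~\cite{km}, and a chain of subspaces determined by normalized entropies appears in the work of Lalitha \emph{et al.}~\cite{lalitha} on distributed computation.
The idea that coding turns noisy systems into linear ones comes from polarization~\cite{at}.
To our knowledge, these chains have not previously been used to decompose information.

Section~\ref{sec:pid} defines relation-based decompositions.
Section~\ref{sec:cid} presents CID, Section~\ref{sec:limits} proves the converse, and Section~\ref{sec:disc} discusses scope.
The remaining proofs are in the Appendix.

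\section{Partial Information Decomposition with Relations}
\label{sec:pid}
All sources and targets have finite alphabets, and $\log$ is to base two.
For $\bB\subseteq[n]$, write $S_\bB=(S_i)_{i\in\bB}$.

\subsection{The lattice and the desired properties}
Let $\cA(\bS)$ be the set of nonempty antichains of nonempty subsets of $[n]$.
Write $\beta\preceq\alpha$ if each member of $\alpha$ contains a member of $\beta$.
The meet $\alpha\wedge\beta$ consists of the minimal members of $\alpha\cup\beta$.
Put $\dn\alpha=\{\beta:\beta\preceq\alpha\}$ and $\dn\bB=\dn\{\bB\}$, so that $\dn\bB$ lists the atoms accessible to the group $\bB$.
A \emph{down-set} is a union, possibly empty, of sets $\dn\alpha$.

A \emph{redundancy measure} is a real function $\Red(A,B\to T)$ of the joint law of $(A,B,T)$.
Its unique information is
\[
\Un(A\to T|B)=I(A;T)-\Red(A,B\to T).
\]
When $\Red$ accepts any number of arguments, the axioms of~\cite{wb} ask that it be symmetric, that it not increase when an argument is added, and that $\Red(A\to T)=I(A;T)$.
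They also ask that it be unchanged when the added argument determines one already present.

\begin{property}[Identity~\cite{harder}]
If $T=(S_1,S_2)$, then $\Red(S_1,S_2\to T)=I(S_1;S_2)$.
The special case of independent $S_1,S_2$ is \emph{independent identity}~\cite{ince}.
\end{property}
For a target in an abelian group $G$, we read $T=(S_1,S_2)$ as saying that $S_1,S_2$ are the components of $T$ in a splitting $G=G_1\oplus G_2$.

\begin{property}[Invariance]
A measure is invariant under a permutation $g$ of the target alphabet if $\Red(A,B\to g(T))=\Red(A,B\to T)$ for all $(A,B,T)$.
\end{property}

We call $A$ a \emph{garbling} of $B$ if there is a Markov chain $T-B-A'$ in which $(T,A')$ has the law of $(T,A)$.

\subsection{Relations among atoms}
Classical PID measures a set of atoms by the sum of their values.
If atoms can depend on one another, the size of a set of atoms must be specified separately.
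We require of it only the basic inequalities of entropy.

\begin{definition}[Relation-based decomposition]
\label{def:rel}
A \emph{relation-based decomposition} of $(\bS,T)$ for the measure $\Red$ is a function $h$ on the down-sets of $\cA(\bS)$ such that $h(\varnothing)=0$, $h$ is nondecreasing,
\[
h(\cE\cup\cF)+h(\cE\cap\cF)\le h(\cE)+h(\cF),
\]
and, for all nonempty $\bA,\bB\subseteq[n]$,
\begin{align}
h(\dn\bB)&=I(S_\bB;T),\label{eq:total}\\
h(\dn\bA\cup\dn\bB)-h(\dn\bB)&=\Un(S_\bA\to T|S_\bB).\label{eq:unique}
\end{align}
Its \emph{atoms} are $\Pi(\alpha)=h(\dn\alpha)-h(\dn\alpha\setminus\{\alpha\})\ge0$.
\end{definition}

Thus $\Pi(\alpha)$ measures what is available under the label $\alpha$ beyond what is available under weaker labels, as in the first principle of~\cite{lcr}.
A nonnegative classical PID is the case $h(\cE)=\sum_{\alpha\in\cE}\Pi(\alpha)$.
The definition also allows $h$ to be the joint entropy of arbitrarily dependent latent variables, a matroid rank, or a hypergraph coverage function.
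The relations may vary from system to system in any way.

\section{Coset Information Decomposition}
\label{sec:cid}
In this section $T$ takes values in a finite abelian group $G$.
The sources and the joint distribution are arbitrary.

\subsection{Construction}
For a subgroup $K\le G$, the coset $T+K$ is a coarse version of the target.
For a variable $A$ and $s\in[0,1]$, put
\begin{align}
F_A(K,s)&=H(T+K\mid A)+s\log|K|,\label{eq:F}\\
m_A(s)&=\min_{K\le G}F_A(K,s).\nonumber
\end{align}
The function $m_A$ is concave and piecewise linear.
Its finitely many points of non-differentiability are its \emph{breakpoints}.

\begin{lemma}
\label{lem:chain}
Let $0<s\le s'<1$.
\begin{enumerate}
\item[(a)] $F_A(\cdot,s)$ has a smallest minimizer $K_A(s)$. It is the only minimizer unless $s$ is a breakpoint.
\item[(b)] If $A$ is a garbling of $B$, then $K_B(s')\subseteq K_A(s)$.
\item[(c)] If $L\le G$ and $T+L$ is a function of $A$, then $K_A(s)\subseteq L$.
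\item[(d)] $\int_0^1\log|K_A(s)|\,ds=H(T\mid A)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:chain}.
One should think of $K_A(s)$ as the directions in which $A$ is ignorant of the target at level~$s$.
Write $K_0(s)$ for the subgroup of a constant variable.
By~(b), it contains every $K_A(s)$.
Write also $K_\bB=K_{S_\bB}$ and $K_\alpha=\sum_{\bB\in\alpha}K_\bB$.

\begin{definition}[CID]
\label{def:cid}
With $[K:L]=|K|/|L|$, and with the empty intersection equal to $K_0(s)$, set
\begin{align*}
\Red(A_1,\dots,A_k\to T)&=\int_0^1\!\log\Big[K_0(s):\sum_{i}K_{A_i}(s)\Big]ds,\\
h(\cE)&=\int_0^1\!\log\Big[K_0(s):\bigcap_{\alpha\in\cE}K_\alpha(s)\Big]ds.
\end{align*}
\end{definition}

These integrals are finite sums.
The subgroups $K_A(s)$ form a chain with at most $\log|G|$ steps, which can be read from the lower convex hull of the points $(\log|K|,H(T+K\mid A))$.

\begin{theorem}
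\label{thm:main}
For every $n$ and every system whose target lies in a finite abelian group, the function $h$ of Definition~\ref{def:cid} is a relation-based decomposition for the measure $\Red$ defined there. Moreover:
\begin{enumerate}
\item[(i)] \emph{Consistency.} $\Red$ satisfies the axioms of~\cite{wb}, and $h(\dn\alpha)=\Red((S_\bB)_{\bB\in\alpha}\to T)$ in every subsystem containing these groups. If $A$ is a garbling of $B$, then $\Un(A\to T|B)=0$.
\item[(ii)] \emph{Identity.} The identity property holds for every splitting $G=G_1\oplus G_2$ and every distribution.
\item[(iii)] \emph{Invariance.} $h$ is unchanged by relabeling the values of the sources, and by replacing $T$ with $\psi(T)+c$, where $\psi$ is an injective homomorphism and $c$ is a constant.
\item[(iv)] \emph{Additivity.} If $(\bS,T)$ and $(\bS',T')$ are independent, then the system with sources $(S_i,S_i')$ and target $(T,T')\in G\times G'$ has decomposition $h+h'$.
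\item[(v)] \emph{Continuity.} For fixed alphabets, $h$ is continuous in the joint distribution.
\item[(vi)] \emph{Linear systems.} Suppose that, given each value of $A$, the target is uniform on a coset of one fixed subgroup $N_A$. Then $K_A(s)=N_A$ for all $s\in(0,1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.
Part~(vi) covers the witness pair of~\cite{lcr}.
In both of its systems $T\in\FF_2^3$, source $i$ reveals exactly coordinate $i$, and any two sources determine $T$.
In the first system $K_0=\FF_2^3$, and in the second $K_0$ is the even-weight subspace.
In both, CID gives $\Pi(\{i\}\{jk\})=1$ for $\{i,j,k\}=[3]$ and all other atoms zero, as in~\cite{lcr}.
The function $h$ gives these three atoms the joint sizes $3$ and $2$, respectively.

\subsection{Operational meaning}
Take $N$ independent copies $(A_j,T_j)$ of $(A,T)$.
Let $M$ be an independent, public $N\times N$ matrix with independent entries uniform on $\{0,\dots,|G|-1\}$.
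Encode the target as
\[
U_i=\sum_{j=1}^N M_{ij}T_j\in G,\qquad i\in[N],
\]
and disclose these symbols one at a time.
The encoder does not depend on the distribution or on the observer.
Write $U^k=(U_1,\dots,U_k)$.

\begin{theorem}
\label{thm:coding}
We have $H(T^N\mid U^N,M)=o(N)$.
If $N\to\infty$ and $i/N\to s\in(0,1)$, where $s$ is not a breakpoint of $m_A$, then
\begin{align}
H\big(U_i+K_A(s)\mid U^{i-1},A^N,M\big)&\to0,\label{eq:all}\\
H\big(U_i\mid U^{i-1},A^N,M\big)&\to\log|K_A(s)|.\label{eq:nothing}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:coding}.
Just before $U_i$ is disclosed, the group $\bB$ asymptotically knows the coset $U_i+K_\bB(s)$ and nothing more about $U_i$.
An observer with no source knows $U_i+K_0(s)$.
The finest coset known to every group in $\alpha$ is $U_i+K_\alpha(s)$.
For $G=\FF_p^d$, each linear functional of $U_i$ is therefore asymptotically either known to a given group or uniform from its point of view.
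This is the kind of all-or-nothing behavior that~\cite{lcr} imposes as a hypothesis.
Here it arises for every distribution, conditionally on the earlier symbols, and CID averages the resulting linear systems over $i$.

\subsection{Three sources}
For $n=3$, two numbers account for the gap between the whole and the sum of its parts.

\begin{theorem}
\label{thm:three}
For the CID of a three-source system there are numbers $\Lambda_1,\Lambda_2$, each a fixed linear combination of values of $h$, such that for $\{i,j,k\}=[3]$,
\[
0\le\Lambda_1\le\Pi(\{i\}\{jk\}),\qquad 0\le\Lambda_2\le\Pi(\{ij\}),
\]
and for every nonempty $\bB\subseteq[3]$,
\begin{equation}
\label{eq:sum}
I(S_\bB;T)=\sum_{\alpha\preceq\{\bB\}}\Pi(\alpha)-\Lambda_1\mathbf 1_{|\bB|\ge2}-\Lambda_2\mathbf 1_{|\bB|=3}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:three}.
Subtracting $\Lambda_1$ from the three atoms $\{i\}\{jk\}$ and $\Lambda_2$ from the three atoms $\{ij\}$ gives twenty nonnegative, additive and continuous quantities, counting $\Lambda_1$ and $\Lambda_2$.
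Eighteen of them enter $I(S_\bB;T)$ by the classical rule.
The other two enter with weights $\min(|\bB|,2)$ and $|\bB|-1$.

Both terms occur.
For independent uniform bits $S_1,S_2,S_3$ and $T=(S_1\oplus S_2,S_2\oplus S_3)$, Theorem~\ref{thm:main}(vi) gives $\Pi(\{ij\})=\Lambda_2=1$.

For a noisy example, let $T=(x,y)$ be uniform on $\FF_2^2$.
Let the sources observe $x$, $y$ and $x\oplus y$ through independent copies of a binary symmetric channel with noise entropy $\eta$.
For $s<\eta$, all groups of one or two sources have $K_\bB(s)=G$.
For $s>\eta$, the single sources have three distinct subgroups of order two, and the pairs have the zero subgroup.
By symmetry, $K_{[3]}(s)$ drops from $G$ to zero at $s=H(T|\bS)/2$.
Hence
\[
\Pi(\{i\}\{jk\})=\Lambda_1=1-\eta,\quad \Pi(\{123\})=2\eta-H(T|\bS),
\]
and all other terms vanish.

\section{Structural Limits of Relations}
\label{sec:limits}
The XOR counterexample of~\cite{rauh14} uses only linear re-encodings of a target in $\FF_2^2$.
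Relations are therefore necessary for the combination of properties in Theorem~\ref{thm:main}.
One might hope that more general relations would also give invariance under arbitrary relabelings.
We show that they do not.

Call a measure \emph{relational} if every three-source system, with target in the alphabet under consideration, has a relation-based decomposition for it.
Additivity, continuity and monotonicity under garbling are not assumed.

\begin{theorem}
\label{thm:limit}
Let $2\le a\le b$ and $b\ge3$, and let $T=(X,Y)$ be uniform on $\Omega=[a]\times[b]$.
No relational measure that is invariant under all even permutations of $\Omega$ satisfies $\Red(X,Y\to T)=0$.
\end{theorem}

Abbreviate $u(A,B)=\Un(A\to T|B)$ and
\[
f(A,B)=I(A;T)+I(B;T)-\Red(A,B\to T).
\]
We need two lemmas, proved in Appendices~\ref{app:ineq} and~\ref{app:garble}.
The triangle inequality in the first was established for the measure of~\cite{broja} in~\cite{rauh19}.

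\begin{lemma}
\label{lem:ineq}
Every relational measure satisfies the following.
\begin{enumerate}
\item[(a)] $\max\{0,I(A;T)-I(B;T)\}\le u(A,B)\le I(A;T|B)$.
\item[(b)] $u(A,C)\le u(A,B)+u(B,C)$. Also, $f$ is symmetric, and $f(A',B)\le f(A,B)$ whenever $u(A',A)=0$.
\item[(c)] If $D$ is a function of $A$ and also a function of $B$, then
\begin{multline*}
u(C,D)\le u(C,A)+u(C,B)\\+\Red(A,B\to T)-I(D;T).
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:garble}
For a relational measure, $u(A,B)=0$ whenever $A$ is a garbling of $B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Suppose that such a measure exists.
A \emph{grid} is an arrangement of $\Omega$ in $a$ rows and $b$ columns.
It is \emph{good} if it differs from the standard arrangement by an even permutation.
By invariance, the row and column indices $X',Y'$ of $T$ in a good grid satisfy $f(X',Y')=H(T)$.

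Let $\Phi$ be an independent fair bit.
For a partition $\pi$ of $\Omega$, let $\pi(T)$ be the block containing $T$, and put
\[
e(\pi)=H(T\mid\pi(T))=\frac1{ab}\sum_{P\in\pi}|P|\log|P|.
\]
Let $\pi^+$ report $\Phi$, together with $\pi(T)$ if $\Phi=0$ and with $T$ if $\Phi=1$.
Then $I(\pi^+;T)=H(T)-e(\pi)/2$.
We describe a partition by its non-singleton blocks.
In particular, an edge or a matching on $\Omega$ is a partition.

Let $\rho$ consist of the standard rows, and let $\sigma_0$ consist of the first $b-1$ standard columns.
Let $C$ report $\Phi$, together with $\rho(T)$ if $\Phi=0$ and with $\sigma_0(T)$ if $\Phi=1$. Then
\begin{equation}
\label{eq:gap}
I(C;T)=\frac12H(T)+\frac{\log a}{2b}.
\end{equation}
Call $\pi$ \emph{hidden} if $u(C,\pi^+)=0$.
The variable $C$ is a function of $\rho^+$, and it is a garbling of $\sigma_0^+$, as one sees by complementing the flag.
So $\rho$ and $\sigma_0$ are hidden by Lemma~\ref{lem:garble}.
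By Lemma~\ref{lem:ineq}(a),(b), refinements of hidden partitions are hidden.

\emph{Merging rule.}
Let $\pi$ and $\sigma$ be hidden, and let them refine the rows and the columns, respectively, of a good grid.
Then every common coarsening $\tau$ with $e(\tau)=e(\pi)+e(\sigma)$ is hidden.

Indeed, Lemma~\ref{lem:ineq}(b) gives $f(\pi^+,\sigma^+)\ge f(X',Y')=H(T)$, so
\[
\Red(\pi^+,\sigma^+\to T)\le H(T)-\frac{e(\pi)+e(\sigma)}2=I(\tau^+;T).
\]
Now apply Lemma~\ref{lem:ineq}(c) with $D=\tau^+$.
If some transposition preserves both $\pi$ and $\sigma$, the grid need not be good, since that transposition can be used to correct its parity.

We show in five steps that $\{\Omega\}$ is hidden.

\emph{Step 1: a matching of at most $a$ hidden edges is hidden.}
Use induction on the number of edges.
Place a hidden matching $\pi$ horizontally in columns $1$ and $2$ of a grid, and a further disjoint hidden edge $\sigma$ vertically in column $3$.
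Exchanging the ends of $\sigma$ preserves both partitions, so the rule applies to their union.

\emph{Step 2: every edge is hidden.}
In the graph of hidden edges, suppose that distinct points $x,y$ have two common neighbors $z,z'$.
By Step~1, the matchings $\{xz,z'y\}$ and $\{xz',zy\}$ are hidden.
Place them as the rows and columns of a $2\times2$ square.
A transposition outside the square preserves both, and $4\log4=4+4$.
So the block $\{x,y,z,z'\}$ is hidden, and hence so is the edge $xy$.

All edges within a standard row, or within column $1$ or $2$, are hidden.
For rows $i\ne j$, the observation first makes $\{i,j\}\times\{1,2\}$ a clique.
It then joins every point of row $i$ to $(j,1)$ and $(j,2)$, and finally to every point of row $j$.

\emph{Step 3: some partition into $b$ blocks of size $a$ is hidden.}
In the standard grid, let $\sigma$ consist of the first $b-a$ columns, and let $\pi$ consist of the rows of the remaining $a\times a$ square.
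They refine $\sigma_0$ and $\rho$, so their union is hidden by the rule.

\emph{Step 4: every partition into $b$ blocks of size $a$ is hidden.}
Let $\sigma$ be a hidden partition of this type, and let $\pi$ be a perfect matching between two of its blocks $P,Q$.
By Steps~1 and~2, $\pi$ is hidden.
Choose a grid whose columns are the blocks of $\sigma$ and in which $\pi$ is horizontal.
A transposition inside a third block preserves both partitions.
Merging $P$ and $Q$ increases $e(\sigma)$ by $2a/(ab)=e(\pi)$, so the merged partition is hidden.
Refining it, we may exchange any point of $P$ with any point of $Q$.
Such exchanges connect all partitions of this type, so Step~3 gives the claim.

\emph{Step 5: contradiction.}
By Step~4, the partition into all $b$ standard columns is hidden.
Merging it with $\rho$ shows that $\{\Omega\}$ is hidden.
Lemma~\ref{lem:ineq}(a) now gives $I(C;T)\le H(T)/2$, contrary to~\eqref{eq:gap}.
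\end{proof}

\begin{corollary}
\label{cor:class}
Let $G$ be a nontrivial finite abelian group.
There is a relational measure for $G$-valued targets that satisfies independent identity and is invariant under all permutations of $G$ if and only if $G$ is cyclic of prime-power order or $G\cong\FF_2^2$.
\end{corollary}
\begin{proof}
Every permutation of $\FF_2^2$ is affine, so CID works for this group.
A cyclic group of prime-power order has only trivial splittings.
There the measure $\min\{I(A;T),I(B;T)\}$ works, with $h(\cE)=\max_{\alpha\in\cE}\min_{\bB\in\alpha}I(S_\bB;T)$.
Every other $G$ has a splitting to which Theorem~\ref{thm:limit} applies.
\end{proof}

\begin{corollary}
\label{cor:max}
Let $G=\FF_p^d$, with $p$ prime and $d\ge2$.
If a relational measure for $G$-valued targets satisfies independent identity and is invariant under all affine permutations, then it is invariant under no other permutation of $G$.
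\end{corollary}
\begin{proof}
The permutations under which a measure is invariant form a group.
Every permutation group on $\FF_p^d$ that properly contains the affine group contains the alternating group~\cite{mortimer,lps}.
For $\FF_2^2$ there is nothing to prove.
Otherwise apply Theorem~\ref{thm:limit} with $a=p$ and $b=p^{d-1}$.
\end{proof}

\section{Discussion}
\label{sec:disc}
The results separate two obstructions to multivariate PID.
The first is linear dependence among atoms, seen in the XOR example and in the witness pair of~\cite{lcr}.
It is representational, as argued there, and CID removes it for all distributions with a group-valued target and any number of sources.
The second comes from treating all product structures on the target as equally valid.
No submodular relations satisfying~\eqref{eq:total} and~\eqref{eq:unique} remove it, and it appears with a six-valued target.

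CID therefore takes the group structure as part of the model.
A vector of bits has a natural one.
An unstructured target can be embedded in a group, but the result depends on the embedding.
When $|G|$ is prime there are only two subgroups, and CID reduces to minimum mutual information~\cite{barrett}.
In particular, vanishing unique information does not imply that one source is a garbling of the other.
We do not claim that the properties in Theorem~\ref{thm:main} determine CID uniquely.
An axiomatic characterization, and an efficient way to minimize~\eqref{eq:F} for large groups, are natural next questions.

\appendix

\subsection{Proof of Lemma~\ref{lem:chain}}
\label{app:chain}
The pair $(T+K,T+L)$ is equivalent to $T+(K\cap L)$, and $T+(K+L)$ is a function of either member of the pair.
Also $|K||L|=|K\cap L||K+L|$.
Submodularity of entropy therefore gives, for $F=F_A(\cdot,s)$,
\begin{equation}
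\label{eq:sub}
F(K\cap L)+F(K+L)\le F(K)+F(L).
\end{equation}

(a) By~\eqref{eq:sub}, the minimizers are closed under intersection.
If $m_A$ is differentiable at $s$, every minimizer satisfies $\log|K|=m_A'(s)$, so it equals the smallest one.

(b) The function $F_A$ depends only on the law of $(A,T)$, so we may assume that $T-B-A$ is a Markov chain.
Put $F'=F_B(\cdot,s')$. Then
\[
F'(L)-F(L)=(s'-s)\log|L|-I(T+L;B\mid A)
\]
is nondecreasing in the subgroup $L$.
For $K=K_A(s)$ and $K'=K_B(s')$, this and~\eqref{eq:sub} give
\begin{align*}
F'(K\cap K')-F'(K')&\le F(K\cap K')-F(K')\\
&\le F(K)-F(K+K')\le0.
\end{align*}
Thus $K\cap K'$ minimizes $F'$, and so $K'\subseteq K$.

(c) Under the hypothesis, $H(T+(K\cap L)\mid A)=H(T+K\mid A)$.
Hence $F(K\cap L)\le F(K)$ for every $K$.

(d) Taking $K=G$ shows that $m_A(0)=0$.
Since $H(T|A)\le H(T+K\mid A)+\log|K|$, with equality for $K=\{0\}$, we have $m_A(1)=H(T|A)$.
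Integrate $m_A'(s)=\log|K_A(s)|$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
Fix $s$ and let $Z$ be uniform on $K_0(s)$.
The integrand defining $h(\cE)$ is the joint entropy of the cosets $Z+K_\alpha(s)$ for $\alpha\in\cE$.
Hence $h(\varnothing)=0$, and $h$ is nondecreasing and submodular.

By Lemma~\ref{lem:chain}(b), $\beta\preceq\alpha$ implies $K_\alpha\subseteq K_\beta$, so
\begin{equation}
\label{eq:principal}
h(\dn\alpha)=\int_0^1\log[K_0(s):K_\alpha(s)]\,ds.
\end{equation}
With Lemma~\ref{lem:chain}(d), this gives~\eqref{eq:total}.
Lemma~\ref{lem:chain}(b) also gives $K_{\alpha\wedge\beta}=K_\alpha+K_\beta$.
The product formula for subgroups then yields
\begin{equation}
\label{eq:pair}
h(\dn\alpha\cup\dn\beta)=h(\dn\alpha)+h(\dn\beta)-h(\dn(\alpha\wedge\beta)).
\end{equation}
Taking $\alpha=\{\bA\}$ and $\beta=\{\bB\}$ gives~\eqref{eq:unique}.

(i) Symmetry and monotonicity are immediate, and self-redundancy is Lemma~\ref{lem:chain}(d).
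The formula for $h(\dn\alpha)$ is~\eqref{eq:principal}.
If $A$ is a garbling of $B$, then $K_A+K_B=K_A$.
So adding $B$ to a list containing $A$ leaves $\Red$ unchanged, and $\Un(A\to T|B)=0$.

(ii) By Lemma~\ref{lem:chain}(c), $K_{S_1}\subseteq G_2$ and $K_{S_2}\subseteq G_1$.
Their sum is direct, so Lemma~\ref{lem:chain}(d) gives
\begin{align*}
\Red(S_1,S_2\to T)&=H(T)-H(T|S_1)-H(T|S_2)\\&=I(S_1;S_2).
\end{align*}

(iii) Relabeling a source or translating $T$ does not change~\eqref{eq:F}.
For the target $\psi(T)$, Lemma~\ref{lem:chain}(c) places the smallest minimizer inside $\psi(G)$.
On subgroups of $\psi(G)$, the new objective at $\psi(K)$ equals the old one at $K$.
So every $K_A(s)$ is replaced by its image, and all indices are preserved.

(iv) Let $(A,T)$ and $(A',T')$ be independent, and write $\bar A=(A,A')$ and $\bar T=(T,T')$.
For $L\le G\times G'$, let $K$ be its projection to $G$, and let $K'=\{g':(0,g')\in L\}$.
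Then $|L|=|K||K'|$.
The coset $\bar T+L$ determines $T+K$, and given $T$ it is equivalent to $T'+K'$. Hence
\begin{align*}
H(\bar T+L\mid\bar A)&\ge H(T+K\mid\bar A)+H(\bar T+L\mid T,\bar A)\\
&=H(T+K\mid A)+H(T'+K'\mid A'),
\end{align*}
with equality if $L=K\times K'$.
Thus $K_A(s)\times K_{A'}(s)$ is a minimizer, and it equals $K_{\bar A}(s)$ for all but finitely many~$s$.
Sums and intersections of product subgroups are computed in each factor, so the integrands add.

(v) Let a sequence of distributions converge, and let $s$ avoid the breakpoints of all $m_{S_\bB}$, $\bB\subseteq[n]$, in the limiting system.
The finitely many numbers $F_{S_\bB}(K,s)$ converge, and each limiting minimizer is unique.
So the subgroups $K_0(s)$ and $K_\bB(s)$ eventually equal those of the limiting system.
The integrands are bounded by $\log|G|$, and dominated convergence applies.

(vi) Here
\[
F_A(K,s)=\log[N_A:N_A\cap K]+s\log|K|\ge s\log|N_A|.
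\]
For $0<s<1$, equality holds only when $K=N_A$.\qed

\subsection{Proof of Theorem~\ref{thm:coding}}
\label{app:coding}
\noindent\textbf{Step 1 (Cumulative entropy).}
We claim that if $k/N\to s\in[0,1]$, then
\begin{equation}
\label{eq:cum}
\frac1N H(U^k\mid A^N,M)\to m_A(s).
\end{equation}
For each $K$, the cosets $U_i+K$ are functions of $M$ and the cosets $T_j+K$.
Therefore
\[
H(U^k\mid A^N,M)\le NH(T+K\mid A)+k\log|K|,
\]
which proves the upper bound.

For the lower bound, fix $\epsilon>0$.
Call a value $(x,t)$ of $(A^N,T^N)$ \emph{typical} if, for every subgroup $K$,
\[
\Pr\big(T^N\in t+K^N\mid A^N=x\big)\le2^{-N(H(T+K|A)-\epsilon)}.
\]
By the law of large numbers, the probability of the typical values tends to one.

Write $M_k$ for the first $k$ rows of $M$.
Suppose that the entries of $t'-t$ generate the subgroup $K$.
A random row maps $t'-t$ to a uniform element of $K$, so $\Pr(M_kt'=M_kt)=|K|^{-k}$.
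Group the sequences $t'$ according to this subgroup, and let $c$ be the number of subgroups of $G$.
For typical $(x,t)$ we obtain
\begin{align*}
&\mathbb E_M\Pr\big(U^k=M_kt\mid A^N=x,M\big)\\
&\qquad\le\sum_{K}|K|^{-k}\Pr\big(T^N\in t+K^N\mid A^N=x\big)\\
&\qquad\le c\,2^{-N(m_A(k/N)-\epsilon)}.
\end{align*}
By Jensen's inequality,
\begin{multline*}
\mathbb E_M\big[-\log\Pr(U^k=M_kt\mid A^N=x,M)\big]\\
\ge N(m_A(k/N)-\epsilon)-\log c.
\end{multline*}
The left side is nonnegative for every $(x,t)$, and its average is $H(U^k\mid A^N,M)$.
This proves~\eqref{eq:cum}.
Taking $A$ constant and $k=N$ gives $H(U^N|M)=NH(T)-o(N)$, which is the first assertion of the theorem.

\smallskip
\noindent\textbf{Step 2 (Increments).}
The rows of $M$ are exchangeable, so $H(U_i\mid U^{i-1},A^N,M)$ is nonincreasing in $i$.
The left side of~\eqref{eq:cum}, interpolated linearly as a function of $k/N$, is therefore concave.
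When concave functions converge pointwise, their slopes at points tending to $s$ converge to the derivative of the limit at $s$, if it exists.
Since $m_A'(s)=\log|K_A(s)|$, this proves~\eqref{eq:nothing}.

\smallskip
\noindent\textbf{Step 3 (The known coset).}
Let $K=K_A(s)$, and apply~\eqref{eq:nothing} to the target $T+K\in G/K$, whose encoded symbols are $U_i+K$.
Its envelope at $s'$ is
\[
\min_{L\supseteq K}F_A(L,s')-s'\log|K|.
\]
For $s'$ near $s$, the minimum is attained at $L=K$, so this envelope is locally constant.
Hence
\[
H\big(U_i+K\mid(U_j+K)_{j<i},A^N,M\big)\to0.
\]
Conditioning on all of $U^{i-1}$ gives~\eqref{eq:all}.\qed

\subsection{Proof of Theorem~\ref{thm:three}}
\label{app:three}
Define $\mu$ by M\"obius inversion of $h(\dn\alpha)=\sum_{\beta\preceq\alpha}\mu(\beta)$, and put $\hat h(\cE)=\sum_{\beta\in\cE}\mu(\beta)$.
By~\eqref{eq:pair}, $\hat h$ and $h$ agree on unions of at most two sets of the form $\dn\alpha$.
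Thus $\mu(\alpha)=\Pi(\alpha)$ whenever $\alpha$ has at most two lower covers.

For three sources, only two nodes have more.
The node $\omega_1=\{12\}\{13\}\{23\}$ covers the three nodes $\{i\}\{jk\}$, and $\omega_2=\{123\}$ covers the three nodes $\{ij\}$.
Set $\Lambda_r=\Pi(\omega_r)-\mu(\omega_r)$.
Then~\eqref{eq:sum} follows from~\eqref{eq:total}.

For the bounds, let $\gamma_1,\gamma_2,\gamma_3$ be the lower covers of $\omega_r$ in any order, and put $\cE=\dn\gamma_2\cup\dn\gamma_3$.
In both cases the lower covers of $\gamma_1$ are $\gamma_1\wedge\gamma_2$ and $\gamma_1\wedge\gamma_3$.
Hence $\dn\gamma_1\setminus\cE=\{\gamma_1\}$, and
\begin{align*}
\Lambda_r&=\hat h(\cE\cup\{\gamma_1\})-h(\cE\cup\{\gamma_1\})\\
&=\Pi(\gamma_1)-\big[h(\cE\cup\{\gamma_1\})-h(\cE)\big].
\end{align*}
The bracket is nonnegative by monotonicity.
It is at most $\Pi(\gamma_1)$ by submodularity applied to $\cE$ and $\dn\gamma_1$.\qed

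\subsection{Proof of Lemma~\ref{lem:ineq}}
\label{app:ineq}
Take a decomposition of the system with sources $(A,B,C)$.
Then $f(A,B)=h(\dn1\cup\dn2)$.
This is symmetric, and it lies between $\max\{h(\dn1),h(\dn2)\}$ and $h(\dn12)$, which gives~(a).
Monotonicity and submodularity give
\[
h(\dn1\cup\dn3)+h(\dn2)\le h(\dn1\cup\dn2)+h(\dn2\cup\dn3),
\]
which is the triangle inequality.
The last assertion of~(b) follows because $f(A,B)=I(B;T)+u(A,B)$.

For~(c) we use one-time pads.
Encode $A,B,C$ in a finite cyclic group, and let $R_1,R_2,R_3$ be uniform keys, independent of one another and of everything else.
Consider the sources
\begin{gather*}
S_1=(R_1,R_3),\qquad S_2=(R_2,C+R_3),\\
S_3=(D,A+R_1,B+R_2).
\end{gather*}
The groups $S_{13},S_{23},S_{12},S_3$ are equivalent to $A,B,C,D$, respectively, each together with noise independent of that variable and $T$.
By~(a), $u$ vanishes in both directions between each group and its variable.
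By~(b), they can be interchanged inside $f$.

Apply submodularity to $\dn13\cup\dn12$ and $\dn23\cup\dn12$.
Their union contains $\dn13\cup\dn23$, and their intersection contains $\dn3\cup\dn12$. Therefore
\[
f(A,B)+f(C,D)\le f(C,A)+f(C,B),
\]
which rearranges to~(c).\qed

\subsection{Proof of Lemma~\ref{lem:garble}}
\label{app:garble}
We use only the bounds and the triangle inequality in Lemma~\ref{lem:ineq}.
Since $u$ depends only on joint laws, we may enlarge the probability space.

Let $A'$ be as in the definition of a garbling, so that $u(A',B)=0$.
Draw $A''$ from the same channel as $A$, conditionally independently of $(A,A')$ given $T$.
Then $u(A,B)\le u(A,A'')+u(A'',A')$.
It is therefore enough to prove $u(A,A')=0$ when $A,A'$ are conditionally independent and identically distributed given $T$.
Let their alphabet be $[r]$ with $r\ge2$, and write $p_t(x)=\Pr(A=x\mid T=t)$.

\smallskip
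\noindent\textbf{Step 1 (Interpolating symbols).}
Fix an integer $L\ge1$. For $x<y$ and $0\le j\le L$, put
\[
w^{xy}_j(t)=(1-j/L)\,p_t(x)+(j/L)\,p_t(y).
\]
For every $t$, these numbers sum to $z=(L+1)(r-1)/2$.
Fix an integer $R>z$.
Let $\Theta$ be an independent $\operatorname{Bernoulli}(z/R)$ variable, and let $J$ be independent and uniform on $[R]$.

If $\Theta=0$, set $V=A$ and $V'=A'$.
If $\Theta=1$, let $V=V'$ be a new symbol $(x,y,j)$, drawn with probability $w_j^{xy}(T)/z$.
The symbol $(x,y,j)$ thus has probability $w_j^{xy}(t)/R$ given $T=t$.
By Lemma~\ref{lem:ineq}(a),
\begin{equation}
\label{eq:ends}
u(A,V)+u(V',A')\le 2zH(T)/R.
\end{equation}

\smallskip
\noindent\textbf{Step 2 (The cost of an exchange).}
Let $W$ have the same channel from $T$ as $V$.
Let $v,v'$ be two of its values, with probabilities $q,q'$ given $T$.
Suppose that events $E\subseteq\{W=v\}$ and $E'\subseteq\{W=v'\}$ have equal probabilities given $T$.
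Exchanging the values of $W$ on $E$ and $E'$ produces a variable $W'$ with the same channel.

Let $Q$ be obtained from $W$ by identifying $v$ with $v'$.
It is also a function of $W'$, so
\begin{equation}
\label{eq:cost}
u(W,W')\le I(W;T|Q)\le\mathbb E\,\frac{(q-q')^2}{q+q'},
\end{equation}
with $0/0=0$.
For the last inequality, let $H_2$ be the binary entropy function.
Then $I(W;T|Q)\le\mathbb E[(q+q')(1-H_2(\frac q{q+q'}))]$, and $H_2(\lambda)\ge4\lambda(1-\lambda)$.
Moreover, $I(W;T|Q)=0$ if $q$ and $q'$ are proportional as functions of $T$.

\smallskip
\noindent\textbf{Step 3 (From $V$ to $V'$).}
For $x<y$ and $i\in[R]$, consider
\begin{align*}
E&=\{\Theta=0,\,A=x,\,A'=y,\,J=i\},\\
E'&=\{\Theta=0,\,A=y,\,A'=x,\,J=i\}.
\end{align*}
Exchanging the values on $E$ and $E'$, for all $(x,y,i)$ in turn, transforms $V$ into $V'$.
Given $T=t$, both events have probability $(1-z/R)p_t(x)p_t(y)/R$, which is at most $w^{xy}_j(t)/R$ for every $j$.
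We can therefore choose events $E_j\subseteq\{V=(x,y,j)\}$ with this same conditional probability.

The events $E,E_0,\dots,E_L,E'$ carry the values
\[
x,\ (x,y,0),\ \dots,\ (x,y,L),\ y.
\]
Write the transposition of the two ends of this list as a product of adjacent transpositions, using each adjacent pair at most twice.
Each of them is an exchange as in Step~2, and at the end the values on all $E_j$ are restored.

The first and last adjacent pairs have proportional conditional probabilities and cost nothing.
For the others, fix $t$, put $\Delta=|p_t(x)-p_t(y)|\le1$, and count $j$ from the end at which $w_j=w_j^{xy}(t)$ is smaller.
Then $|w_{j+1}-w_j|=\Delta/L$ and $w_j+w_{j+1}\ge(2j+1)\Delta/L$.
By~\eqref{eq:cost}, the whole transposition costs at most
\[
\frac2{RL}\sum_{j=0}^{L-1}\frac1{2j+1}\le\frac{2(1+\ln L)}{RL}.
\]
There are $R\binom r2$ such transpositions.
The triangle inequality and~\eqref{eq:ends} give
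\[
u(A,A')\le\frac{2zH(T)}R+\frac{r^2(1+\ln L)}L.
\]
Let $R\to\infty$ and then $L\to\infty$.\qed

\end{document}
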